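# On the Saturation of Kernel-Based Sequential Greedy Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for greedy regression with kernel sections centered at the $n$ sample points and coefficients of total size at most $\beta$. For every Mercer kernel on $[0,1]^d$ with no two proportional sections, the worst expected error, over all marginals and all targets in the absolutely convex hull of the sections, is at least $n^{-4/(4+d)}$ up to a constant and fixed powers of $\beta$ and $\log n$. When $\beta$ is limited to an arbitrarily small power of $n$, the best exponent over these kernels is $4/5$ for $d=1$, $2/3$ for $d=2$, and $0$ for $d\ge3$. If such a kernel has capacity exponent $p<d$, then no fixed $\beta$ is consistent for all these distributions.

## 1. Introduction

Sparse kernel methods fit an expansion $\sum_i a_iK(x_i,\cdot)$ while controlling $\sum_i|a_i|$, either through a greedy iteration or through a penalty [1–4]. Their upper bounds improve as the capacity of the kernel decreases. In particular, Wang, Wei, and Pan [1] state a rate $n^{-2/(2+p)}$ for sequential greedy regression, where $p$ is the capacity exponent, with a fixed coefficient budget and no condition on the marginal distribution. This suggests that a suitable kernel brings the rate close to $1/n$. We determine how much the choice of kernel can actually achieve.

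We first fix the setting. Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[-2,2]$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. Put
$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,\tag{1.1}$$
so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L^2(\rho_{\mathcal X})}$. We write $\Pi f$ for the truncation of $f$ to $[-2,2]$.

All Mercer kernels are normalized by $K(x,x)\le1$. The reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. For $S\subset\mathcal X$, let
$$CO(S)=\Big\{\sum_ia_iK_{u_i}:\ u_i\in S,\ \sum_i|a_i|\le1\Big\}.\tag{1.2}$$
With $\mathbf x=\{x_1,\dots,x_n\}$, the sets $CO(\mathbf x)$ and $CO(\mathcal X)$ are the data-dependent and data-free hulls of [1].

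Given a budget $\beta$, the algorithm of [1] starts from $\hat f^0_\beta=0$. At step $\tau$ it takes for $\hat f^\tau_\beta$ a minimizer of $\mathcal E_{\mathbf z}$ among the functions
$$(1-\alpha)\hat f^{\tau-1}_\beta\pm\alpha\beta'K_{x_i},\qquad 0\le\alpha\le1,\quad 0\le\beta'\le\beta,\quad 1\le i\le n.\tag{1.3}$$
Every iterate belongs to $\beta CO(\mathbf x)$.

*Definition 1.1.* The worst-case error of an estimator $f_{\mathbf z}$ is
$$\mathcal R_n(f_{\mathbf z})=\sup_{\rho:\ f_\rho\in CO(\mathcal X)}E\big\{\mathcal E(\Pi f_{\mathbf z})-\mathcal E(f_\rho)\big\}.\tag{1.4}$$

Two lines of earlier work are close to ours. Wang, Guo, and Lin [4] obtain rates near $1/n$ for a boosting algorithm with a logarithmic budget. They assume $f_\rho=\int K_uh(u)\,d\rho_{\mathcal X}(u)$ with $h\in L^2(\rho_{\mathcal X})$, which ties the target to the marginal. Song, Zhang, and Hickernell [5] show that centers can be moved to the sample at no cost in $\ell^1$ norm exactly when the Lebesgue constants of kernel interpolation are at most one. This holds for $e^{-|x-x'|}$ on the line [5] and fails for Gaussian kernels [6]. For quasi-uniform nodes, kernels of high smoothness can have bounded Lebesgue constants [7].

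Our lower bound requires no smoothness or translation invariance, and it allows any budget $\beta\ge1$. Its main step shows that a kernel whose centers can be moved cheaply to arbitrary samples must have many large eigenvalues, nearly as many as the inverse of a second-order elliptic operator. A small hypothesis error therefore forces a large sample error. This resembles the saturation of positive linear operators at order two [8], although the coefficients here have arbitrary signs.

## 2. Main Result

*Definition 2.1.* A Mercer kernel is *nondegenerate* if $K_x$ and $K_{x'}$ are linearly independent whenever $x\ne x'$.

Strictly positive definite kernels and inhomogeneous polynomial kernels are nondegenerate.

**Theorem 2.2.** *Let $K$ be nondegenerate. There is $c>0$, depending only on $K$, such that for all $n\ge2$, all $\beta\ge1$, and every estimator with $f_{\mathbf z}\in\beta CO(\mathbf x)$,*
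$$\mathcal R_n(f_{\mathbf z})\ge c\,\beta^{-56}(\log n)^{-8}\,n^{-4/(4+d)}.\tag{2.1}$$
*In particular, this holds for $\hat f^t_\beta$ with any stopping rule.*

The powers of $\beta$ and $\log n$ are not optimized, and we do not know whether the logarithm is needed. Some restriction on the budget is necessary: for the kernel $(1+xx')/2$ on $[0,1]$, truncated unconstrained least squares has error $O(\log n/n)$ [9, Theorem 11.3].

For kernels of small capacity, more can be said. Let $\mathcal N_2(\mathcal F,\delta)$ be the supremum, over empirical measures $\mu$, of the $\delta$-covering number of $\mathcal F$ in $L^2(\mu)$. The following is the capacity condition of [1].

*Assumption 2.3.* For some $0<p<2$, the unit ball $\mathcal B_1$ of $\mathcal H_K$ satisfies $\log\mathcal N_2(\mathcal B_1,\delta)\le c_{p,K}\delta^{-p}$ for all $\delta>0$.

**Theorem 2.4.** *Let $K$ be nondegenerate and satisfy Assumption 2.3 with $p<d$. There is $c>0$ with the following property. For every $\beta\ge1$ there are $u\in\mathcal X$ and a finitely supported $\rho$ with $y=K_u(x)$ such that, for all $n$, almost surely,*
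$$\inf_{f\in\beta CO(\mathbf x)}\mathcal E(\Pi f)-\mathcal E(f_\rho)\ge c\,\beta^{-57-228/(d-p)}.\tag{2.2}$$
*For $d\ge3$, this holds with $p=2$ and without Assumption 2.3. The center $u$ may be taken from any prescribed dense set.*

Here $\rho$ does not depend on $n$, and the data-free approximation error is zero. The bound in [1, Theorem 2.4] would tend to zero as $n,t\to\infty$, so it fails for every nondegenerate kernel with $p<d$. The gap is in [1, Proposition 3.5]. The greedy approximation theorem of [10] gives a comparison with elements of $\beta CO(\mathbf x)$, but it is applied there to an element of $\beta CO(\mathcal X)$.

The exponent in (2.1) is optimal in dimensions one and two.

**Theorem 2.5.** *(a) Let $d=1$ and $K(x,x')=e^{-|x-x'|}$. Then $\mathcal R_n(\hat f^t_1)\le Cn^{-4/5}$ for all $t\ge n^{4/5}$.*

*(b) Let $d=2$ and $b>0$. There are a strictly positive definite Mercer kernel and budgets $1\le\beta_n\le n^b$ such that $\mathcal R_n(\hat f^t_{\beta_n})\le C_bn^{-2/3+b}$ for all $t\ge n$.*

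In (a), $\mathcal H_K$ is the Sobolev space $H^1[0,1]$, which has $p=1$. Thus the condition $p<d$ in Theorem 2.4 cannot be relaxed to $p\le d$. Combining the three theorems gives the best exponent over all nondegenerate kernels.

**Corollary 2.6.** *Let $r_d(b)$ be the supremum of the $r\ge0$ for which some nondegenerate kernel, budgets $1\le\beta_n\le n^b$, and stopping times $t_n$ give $\mathcal R_n(\hat f^{t_n}_{\beta_n})=O(n^{-r})$. Then*
$$\lim_{b\downarrow0}r_d(b)=\begin{cases}4/5,&d=1,\\ 2/3,&d=2,\\ 0,&d\ge3.\end{cases}\tag{2.3}$$

These statements concern the worst marginal. They do not exclude faster rates under regularity conditions on $\rho_{\mathcal X}$.

## 3. Proof of Theorems 2.2 and 2.4

In this section we turn a small error into a maximum principle, and the maximum principle into a lower bound for eigenvalues. For a positive semidefinite kernel $A$ on any set and a finitely supported vector $a$, write $Aa=\sum_xa_xA(x,\cdot)$. Matrices are regarded as kernels on finite sets.

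*Definition 3.1.* The kernel $A$ satisfies $MP(\beta,\epsilon)$ if, for all finitely supported $a\ne0$,
$$\|Aa\|_\infty\le\beta\max_{x\in\operatorname{supp}a}|Aa(x)|+\epsilon\|a\|_1.\tag{3.1}$$

Define
$$D(\beta)=\sup_{\mu,u}\ \min_{g\in\beta CO(\operatorname{supp}\mu)}\|\Pi g-K_u\|_{L^2(\mu)},\tag{3.2}$$
where $u\in\mathcal X$ and $\mu$ is a finitely supported probability measure. Taking $\rho_{\mathcal X}=\mu$ and $y=K_u(x)$ shows that $\mathcal R_n(f_{\mathbf z})\ge D(\beta)^2$ whenever $f_{\mathbf z}\in\beta CO(\mathbf x)$.

**Lemma 3.2.** *The kernel $K$ satisfies $MP(\beta,D(\beta)+\beta D(\beta)^2)$.*

*Proof.* Given $a$ and $u$, take $\mu=|a|/\|a\|_1$ and let $g=Kb$ attain the minimum in (3.2). Thus $\|b\|_1\le\beta$ and $\operatorname{supp}b\subset\operatorname{supp}a$. Wherever $g\ne\Pi g$, we have $|\Pi g-K_u|\ge1$ and $|g-\Pi g|\le\beta$. Hence
$$|g-K_u|\le|\Pi g-K_u|+\beta|\Pi g-K_u|^2,$$
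and $\|g-K_u\|_{L^1(\mu)}\le D(\beta)+\beta D(\beta)^2$. The claim follows from the identity
$$Ka(u)=\sum_xb_xKa(x)+\sum_xa_x(K_u-g)(x).\qquad\square$$

The next lemma lets us apply (3.1) to ridge regression. For $\epsilon=0$ it is related to the fact that weighted least squares solutions are convex combinations of interpolants [11].

**Lemma 3.3.** *Let $A$ satisfy $MP(\beta,\epsilon)$ and let $r\ge0$. If $\operatorname{sgn}(a_x)Aa(x)\le r$ on $\operatorname{supp}a$, then $\|Aa\|_\infty\le\beta r+\epsilon\|a\|_1$.*

*Proof.* We use induction on the size of $S=\operatorname{supp}a$, the case $a=0$ being trivial. With $\sigma_x=\operatorname{sgn}a_x$, the polyhedron
$$P=\{b\in\mathbb R^S:\ \sigma_xb_x\ge0,\ \ \sigma_xAb(x)\le r\ \text{ for all }x\in S\}$$
contains $a$ and contains no line. Fix a point $u$ and a sign. The function $\ell(b)=\pm Ab(u)-\epsilon\|b\|_1$ is linear on $P$.

A recession direction $b$ of $P$ satisfies $\sum_xb_xAb(x)\le0$. By positive semidefiniteness $Ab\equiv0$, so $\ell(b)\le0$. Therefore $\ell$ attains its maximum on $P$ at a vertex $b$. If $\operatorname{supp}b\ne S$, induction gives $\ell(b)\le\beta r$. Otherwise all $|S|$ constraints of the second kind are active. Then $|Ab|=r$ on $S$, and (3.1) gives $\ell(b)\le\beta r$. $\square$

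**Lemma 3.4.** *Let $A$ satisfy $MP(\beta,\epsilon)$. Suppose $f=A\xi$ has $|f|\ge\delta>0$ on a finite nonempty set $J$. Let $a$ minimize $\sum_xa_xAa(x)$ subject to $\operatorname{supp}a\subset J$, $\|a\|_1=1$, and $a_xf(x)\ge0$, and let $\gamma$ be the minimum. Then*
$$\operatorname{sgn}(f)\,Aa\ge\gamma\ \text{ on }J,\qquad\|Aa\|_\infty\le\beta\gamma+\epsilon,\qquad\delta\le\|\xi\|_1(\beta\gamma+\epsilon).\tag{3.3}$$

*Proof.* The first inequality is the optimality condition on a simplex. Its left side averages to $\gamma$ under the weights $|a_x|$, so equality holds on $\operatorname{supp}a$. Now (3.1) gives the second inequality. The third follows from $\delta\le\sum_xa_xf(x)=\sum_x\xi_xAa(x)$. $\square$

We come to the central estimate. It is an approximate-rank relative of the bounds on the number of nonparallel columns of a matrix with bounded circuit imbalance [12], but its proof is different. We use Cauchy variables to detect $\ell^1$ distances, as in [13], together with a discrepancy estimate on a thin slab (compare [14]).

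**Proposition 3.5.** *Let $N\ge4$, $B\ge1$, and $\delta=(1280B^8\log N)^{-1}$. Let $T$ be a positive semidefinite $N\times N$ matrix with rows $T_i$. Assume that*

*(i) $\|T_i\|_1\le B$ for all $i$;*

*(ii) $T$ satisfies $MP(B,B^6\delta^4/N)$;*

*(iii) there is a set $G$ of at least $N/2$ indices such that $\|sT_i+s'T_j\|_1\ge(|s|+|s'|)/B$ for all distinct $i,j\in G$ and all real $s,s'$.*

*Then $\operatorname{tr}T\ge2B^4\delta^3N$.*

*Proof.* By (iii), $\|T_i\|_1\ge1/B$ on $G$. Hence
$$\frac N{2B}\le\sum_{i,j}|T_{ij}|\le\Big(\sum_i\sqrt{T_{ii}}\Big)^2\le N\operatorname{tr}T.$$
If $N\delta<8B$, this suffices, because $2B^4\delta^3N<16B^5\delta^2\le1/(2B)$. So assume $N\delta\ge8B$.

Let $\xi$ have independent standard Cauchy coordinates, and put $g=T\xi$. Define $\phi_i=\operatorname{sgn}g_i$ if $i\in G$ and $\delta\le|g_i|\le2\delta$, and $\phi_i=0$ otherwise. When $\phi\ne0$, apply Lemma 3.4 with $J=\operatorname{supp}\phi$. Since $\gamma\le\phi^\top T\phi/\|\phi\|_1^2$ and $\|\phi\|_1\le N$, we get
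$$\delta\,\frac{\|\phi\|_1^2}{\|\xi\|_1}\le B\,\phi^\top T\phi+B^6\delta^4N.\tag{3.4}$$
This also holds when $\phi=0$. We estimate the expectation of each side.

For $i\in G$, the variable $g_i$ is Cauchy with scale $\|T_i\|_1\in[1/B,B]$. As $2\delta\le1/B$,
$$\frac{\delta}{\pi B}\le E|\phi_i|=E\phi_i^2\le B\delta.\tag{3.5}$$
For distinct $i,j\in G$, the characteristic function of $(g_i,g_j)$ is $\exp(-\|sT_i+s'T_j\|_1)$. By (iii) and Fourier inversion, the pair has a smooth density $\varphi$ with
$$\|\partial_1\partial_2\varphi\|_\infty\le\frac1{4\pi^2}\Big(\int_{\mathbb R}|s|e^{-|s|/B}ds\Big)^2=\frac{B^4}{\pi^2}.$$
Consequently,
$$|E\phi_i\phi_j|=\Big|\int_\delta^{2\delta}\!\!\int_\delta^{2\delta}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\varphi(\sigma s,\sigma's')\,ds\,ds'\Big|\le\frac{B^4}{\pi^2}\int_\delta^{2\delta}\!\!\int_\delta^{2\delta}4ss'\,ds\,ds'\le B^4\delta^4.$$
Together with (i) and (3.5), this gives
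$$E\,\phi^\top T\phi\le B\delta\operatorname{tr}T+B^5\delta^4N.\tag{3.6}$$

For the left side of (3.4), let $\Omega=\{\|\xi\|_\infty\le N^2\}$. Its complement has probability at most $2/(\pi N)$. Therefore
$$E\big[\|\phi\|_1\mathbf 1_\Omega\big]\ge\frac{N\delta}{2\pi B}-\frac2\pi\ge\frac{N\delta}{4\pi B},\qquad E\big[\|\xi\|_1\mathbf 1_\Omega\big]\le\frac N\pi\log(1+N^4)\le2N\log N.$$
By the Cauchy–Schwarz inequality and $32\pi^2<320$,
$$\delta\,E\frac{\|\phi\|_1^2}{\|\xi\|_1}\ge\frac{N\delta^3}{320B^2\log N}=4B^6\delta^4N.\tag{3.7}$$
Inserting (3.6) and (3.7) into (3.4) yields $4B^6\delta^4N\le B^2\delta\operatorname{tr}T+2B^6\delta^4N$, which is the claim. $\square$

The dimension enters through the following lemma. Its first step is Nöbeling's projection argument from dimension theory.

**Lemma 3.6.** *Let $K$ be nondegenerate. There is $c_1\in(0,1)$ such that, for every integer $k\ge4$, one can find a set $Y\subset\mathcal X$ of $k^d$ points and a family $\mathcal F$ of at most $dk$ functions $K\xi$, with $\|\xi\|_1\le1$, having these properties: each member has absolute value at least $c_1/k$ on $Y$, one member is positive on $Y$, and any two points of $Y$ receive opposite signs from some member.*

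*Proof.* Choose a section $f_0$ and a closed cube $Q\subset\mathcal X$ on which $f_0>0$. By nondegeneracy, the functions $K_u/f_0$ separate the points of $Q$. By compactness, there is a map $F=(K_{u_1}/f_0,\dots,K_{u_q}/f_0)$, with $q\ge d$, under which opposite faces of $Q$ have disjoint images.

We claim that some $d$ coordinates of $F$ map $Q$ onto a set with nonempty interior. Otherwise all these compact images are nowhere dense. Baire's theorem then gives $w\in\mathbb R^q$ such that no point of $F(Q)-w$ has $d$ rational coordinates. The set of points with fewer than $d$ rational coordinates has topological dimension at most $d-1$ [15]. So $F(Q)$ has arbitrarily fine finite closed covers of multiplicity at most $d$. Pulling back a sufficiently fine one gives a closed cover of $Q$ of multiplicity at most $d$, no member of which meets two opposite faces. This contradicts Lebesgue's covering theorem [15].

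We may thus suppose that the image of $Q$ under the first $d$ coordinates contains $b+[0,\ell]^d$. Form $Y$ by choosing one preimage of each point
$$\big(b_i+\ell(j_i-\tfrac12)/k\big)_{i=1}^d,\qquad j\in\{1,\dots,k\}^d.$$
Let $\mathcal F$ consist of $f_0$ and the functions
$$\frac{K_{u_i}-(b_i+\ell j/k)f_0}{1+\|b\|_\infty+\ell},\qquad1\le i\le d,\quad1\le j<k.$$
Since $\min_Qf_0>0$, the required properties follow. $\square$

**Proposition 3.7.** *Let $K$ be nondegenerate. There is $c_0\in(0,1)$ such that, for all $\beta\ge1$ and integers $k\ge4$, with $\theta=c_0\beta^{-28}(\log k)^{-4}$, at least one of the following holds:*

*(a) $D(\beta)>\theta k^{-2}$;*

*(b) for some set of $N=k^d$ points with Gram matrix $\mathbf K$, the matrix $\mathbf K/N$ has at least $\theta k^d$ eigenvalues that are at least $\theta k^{-2}$.*

*Proof.* Suppose (a) fails. Then $D(\beta)\le1/\beta$, so Lemma 3.2 gives $MP(\beta,\epsilon)$ with $\epsilon=2\theta k^{-2}$. Take $Y$ and $\mathcal F$ from Lemma 3.6, let $\mathbf K$ be the Gram matrix of $Y$, and set
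$$B=4\beta,\qquad\lambda=\frac{c_1}{16d\beta k^2},\qquad T=\mathbf K(\mathbf K+N\lambda I)^{-1}.$$
Let $\delta$ be as in Proposition 3.5. The quantity $\lambda B^5\delta^4$ is a constant multiple of $\beta^{-28}(\log k)^{-4}k^{-2}$. Hence, for small $c_0$,
$$\epsilon\le\lambda B^5\delta^4\le\lambda\le\frac{c_1}{2k}.\tag{3.8}$$
We check the hypotheses of Proposition 3.5. For $v\in\mathbb R^Y$, put $a=(\mathbf K+N\lambda I)^{-1}v$. Then $Ka=Tv$ on $Y$, and $N\lambda a=v-Tv$.

(i) Let $\|v\|_\infty\le1$. Then $\operatorname{sgn}(a_i)(Tv)_i\le\operatorname{sgn}(a_i)v_i\le1$ and $\|a\|_1\le\sqrt N\|a\|_2\le1/\lambda$. Lemma 3.3 gives $\|Tv\|_\infty\le\beta+\epsilon/\lambda\le2\beta$. Thus $\|T_i\|_1\le2\beta$ for all $i$.

(ii) For arbitrary $v\ne0$, part (i) and the symmetry of $T$ give $\|a\|_1\le B\|v\|_1/(N\lambda)$. Outside $\operatorname{supp}v$ we have $\operatorname{sgn}(a_i)(Tv)_i\le0$. So Lemma 3.3 yields
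$$\|Tv\|_\infty\le\beta\max_{i\in\operatorname{supp}v}|(Tv)_i|+\frac{\epsilon B}{N\lambda}\|v\|_1,$$
and $\epsilon B/\lambda\le B^6\delta^4$ by (3.8).

(iii) Apply Lemma 3.4 to $K$ and $f\in\mathcal F$ with $J=Y$. By (3.3) and (3.8), the minimum $\gamma$ satisfies $\beta\gamma\ge c_1/(2k)\ge\epsilon$. If $a_f$ is the minimizer, then $v_f=Ka_f/\gamma$ satisfies
$$\operatorname{sgn}(f)\,v_f\ge1\ \text{ on }Y,\qquad\|v_f\|_\infty\le2\beta,\qquad\|v_f\|_K^2=\frac1\gamma\le\frac{2\beta k}{c_1}.$$
The vector $Tv_f$ lists the values on $Y$ of the minimizer of $\sum_{x\in Y}(v_f(x)-g(x))^2+N\lambda\|g\|_K^2$. Comparison with $g=v_f$ gives
$$\sum_{f\in\mathcal F}\|v_f-Tv_f\|_{\ell^2(Y)}^2\le dk\cdot N\lambda\cdot\frac{2\beta k}{c_1}=\frac N8.$$
Hence there is a set $G$ of at least $N/2$ points on which $\operatorname{sgn}(f)\,Tv_f\ge1/2$ for all $f\in\mathcal F$. By Lemma 3.6, the functions $\pm f$ realize all four sign patterns at any two points. Thus for distinct $i,j\in G$ and real $s,s'$, some $v=\pm v_f$ satisfies
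$$\frac{|s|+|s'|}2\le s(Tv)_i+s'(Tv)_j\le2\beta\,\|sT_i+s'T_j\|_1.$$

Proposition 3.5 now gives $\operatorname{tr}T\ge2\tau N$ with $\tau=B^4\delta^3$. The eigenvalues of $T$ lie in $[0,1]$, so at least $\tau N$ of them are at least $\tau$. The corresponding eigenvalues of $\mathbf K/N$ are at least $\tau\lambda$. Finally, $\tau$ is a constant multiple of $\beta^{-20}(\log k)^{-3}$, so $\tau\ge\theta$ and $\tau\lambda\ge\theta k^{-2}$ for small $c_0$. $\square$

*Proof of Theorem 2.2.* Take $k=\max\{4,\lceil n^{1/(4+d)}\rceil\}$ in Proposition 3.7. In case (a), $\mathcal R_n(f_{\mathbf z})\ge\theta^2k^{-4}$.

In case (b) we use Assouad's method [16]. Let $\mu$ be uniform on the $N$ points. Let $e_1,\dots,e_m$, with $m\ge\theta k^d$, be $L^2(\mu)$-orthonormal eigenvectors of $\mathbf K/N$ with eigenvalues $\lambda_j\ge\theta k^{-2}$. For $\omega\in\{\pm1\}^m$, define
$$f_\omega=\int K_u\Big(\eta\sum_{j=1}^m\frac{\omega_je_j(u)}{\lambda_j}\Big)d\mu(u),\qquad\eta^2=\min\Big\{\frac{\theta^2k^{-4}}m,\frac1{4n}\Big\}.$$
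The expression in parentheses has $L^2(\mu)$ norm at most one, so $f_\omega\in CO(\mathcal X)$. Moreover, $f_\omega=\eta\sum_j\omega_je_j$ on $\operatorname{supp}\mu$.

Let $x\sim\mu$, and let $y=\pm2$ with conditional probabilities $\frac12\pm\frac14f_\omega(x)$, which lie in $[\frac14,\frac34]$. Changing one coordinate of $\omega$ gives two laws of $\mathbf z$ with Kullback–Leibler divergence at most $4n\eta^2/3\le1/3$. Their total variation distance is therefore below $1/2$. For uniformly random $\omega$, the sign of $\langle\Pi f_{\mathbf z},e_j\rangle_{L^2(\mu)}$ thus differs from $\omega_j$ with probability at least $1/4$. By Bessel's inequality,
$$\mathcal R_n(f_{\mathbf z})\ge\frac{m\eta^2}4\ge\frac{\theta^2}{16}\min\Big\{k^{-4},\frac{k^d}n\Big\}.$$
In both cases the choice of $k$ gives (2.1). $\square$

*Proof of Theorem 2.4.* Suppose case (b) of Proposition 3.7 holds. Then the restriction of $\mathcal B_1$ to the $N$ points contains, in the empirical norm, a Euclidean ball of dimension $m\ge\theta k^d$ and radius $\sqrt\theta/k$. Covering it at half that radius takes at least $2^m$ balls. Assumption 2.3 therefore implies
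$$\theta^2k^{d-p}\le\theta^{1+p/2}k^{d-p}\le C_1\tag{3.9}$$
for a constant $C_1$. For $p=2$, the same conclusion follows from $\operatorname{tr}(\mathbf K/N)\le1$.

Take $k=\lceil C_2\beta^{57/(d-p)}\rceil$. Since $(\log k)^8=O(k^{(d-p)/57})$, a sufficiently large constant $C_2$ gives $\theta^2k^{d-p}>C_1$ for all $\beta\ge1$. So case (a) holds, and
$$D(\beta)^2>\theta^2k^{-4}>C_1k^{-(d-p)-4}\ge c\,\beta^{-57-228/(d-p)}.$$
Choose $\mu$ and $u$ in (3.2) that witness this strict inequality, and let $\rho_{\mathcal X}=\mu$ and $y=K_u(x)$. Almost surely $\mathbf x\subset\operatorname{supp}\mu$, which proves (2.2). The minimum in (3.2) is continuous in $u$, so $u$ can be chosen from any dense set. $\square$

## 4. Proof of Theorem 2.5

We use the following case of a concentration inequality of Wu, Ying, and Zhou [17], which also underlies the sample error estimate in [1].

**Lemma 4.1.** *Let $\mathcal G$ be a class with $\|g\|_\infty\le L$ and $Eg^2\le LEg$ for all $g\in\mathcal G$. Suppose $\log\mathcal N_2(\mathcal G,\delta)\le A\delta^{-q}$ for all $\delta>0$, where $0<q<2$. For each $s>0$, with probability at least $1-e^{-s}$,*
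$$Eg\le\frac2n\sum_{i=1}^ng(x_i,y_i)+C_{q,L}\Big\{\Big(\frac An\Big)^{2/(2+q)}+\frac sn\Big\}\qquad\text{for all }g\in\mathcal G.$$

**Proposition 4.2.** *Let $K$ satisfy $MP(\beta,\epsilon)$ with $\beta\ge1$, and suppose $\log\mathcal N_2(CO(\mathcal X),\delta)\le A\delta^{-q}$ for all $\delta>0$, where $0<q<2$. Then*
$$\mathcal R_n(\hat f^t_\beta)\le C_{A,q}\Big\{\epsilon^2+\frac{\beta^2}t+\Big(\frac{\beta^q}n\Big)^{2/(2+q)}\Big\}.\tag{4.1}$$

*Proof.* For $a$ supported on $\mathbf x$ and $f_\rho\in CO(\mathcal X)$,
$$\sum_xa_xf_\rho(x)\le\|Ka\|_\infty\le\beta\max_{\mathbf x}|Ka|+\epsilon\|a\|_1.$$
The right side is the support function of the compact convex set $\beta CO(\mathbf x)|_{\mathbf x}+[-\epsilon,\epsilon]^{\mathbf x}$. So some $g\in\beta CO(\mathbf x)$, chosen without reference to the outputs, satisfies $|g-f_\rho|\le\epsilon$ on $\mathbf x$. Given the inputs, $\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)$ has mean at most $\epsilon^2$.

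Next comes the usual greedy estimate (see [10]). Put $d_\tau=\mathcal E_{\mathbf z}(\hat f^\tau_\beta)-\mathcal E_{\mathbf z}(g)$. Write $g$ as the mean of a random element of $\{0,\pm\beta K_{x_i}\}$ and average over the corresponding candidates in (1.3). This gives $d_\tau\le(1-\alpha)d_{\tau-1}+\alpha^2\beta^2$ for every $\alpha\in[0,1]$. With $\alpha=2/(\tau+1)$, induction yields $d_t\le4\beta^2/(t+1)$.

Truncation does not increase $\mathcal E_{\mathbf z}$. It remains to apply Lemma 4.1 to
$$\mathcal G=\{(y-\Pi f(x))^2-(y-f_\rho(x))^2:\ f\in\beta CO(\mathcal X)\},$$
with $L=64$ and entropy at most $A(8\beta/\delta)^q$, and to integrate the tail bound. $\square$

*Proof of Theorem 2.5(a).* On $\mathbb R$, the function $U=Ka$ vanishes at infinity and satisfies $U''=U$ outside $\operatorname{supp}a$. It has no positive maximum or negative minimum there, so $MP(1,0)$ holds, as is known from [5].

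Both $|x-u|$ and $K_u(x)+|x-u|$ are convex, 1-Lipschitz, and bounded by 2 on $[0,1]$. Hence every element of $CO(\mathcal X)$ is a difference of two functions with these properties. Such functions have uniform-norm entropy $O(\delta^{-1/2})$ [18]. Now (4.1) with $q=1/2$ gives the rate $n^{-4/5}$, familiar from locally adaptive regression splines [19]. $\square$

In the plane we need an auxiliary inequality of Stroock–Varopoulos type [20] for an operator of order slightly above two. For $0<\nu\le1/4$, equip $H^{1+\nu/2}(\mathbb R^2)$ with the inner product
$$\langle U,V\rangle_\nu=(2\pi)^{-2}\int(1+|\xi|^{2+\nu})\,\hat U\,\overline{\hat V}\,d\xi.$$

**Lemma 4.3.** *For each odd integer $j\ge3$ and all sufficiently small $\nu>0$, every real $U\in H^{1+\nu/2}(\mathbb R^2)$ satisfies $\|U^j\|_\nu^2\le2j\langle U,U^{2j-1}\rangle_\nu$.*

*Proof.* Put $V=U^{2j-1}$ and $W=w(U)$, where $w(s)=\sqrt{2j-1}\,s^j/j$. We first take $U\in C_c^\infty(\mathbb R)$ and prove
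$$Q(U,V)\ge\tfrac12Q(W,W),\qquad\text{where }\ Q(U,V)=\frac1{2\pi}\int|\xi|^{2+\nu}\hat U\overline{\hat V}\,d\xi.\tag{4.2}$$
Let $\Delta_hU=U(\cdot+h)-U$. Plancherel's theorem gives
$$\int_0^\infty\!\!\int_{\mathbb R}\Big(U'V'-\frac{\Delta_hU\,\Delta_hV}{h^2}\Big)\frac{dx\,dh}{h^{1+\nu}}=a_\nu Q(U,V),\qquad a_\nu=\int_0^\infty\Big(1-\frac{4\sin^2(h/2)}{h^2}\Big)\frac{dh}{h^{1+\nu}},$$
and likewise for $(W,W)$. The range $h\ge4$ alone shows that $a_\nu\ge1/(2\nu)$. Since $U'V'=(W')^2$,
$$a_\nu\{Q(W,W)-Q(U,V)\}=\int_0^\infty\!\!\int_{\mathbb R}\big\{\Delta_hU\,\Delta_hV-(\Delta_hW)^2\big\}\frac{dx\,dh}{h^{3+\nu}}.\tag{4.3}$$

Let $\Gamma(a,b)=(a-b)^2/\sqrt{a^2+b^2}$, with $\Gamma(0,0)=0$. This function is homogeneous of degree one and smooth away from the origin, hence Lipschitz. We claim that
$$(u-v)(u^{2j-1}-v^{2j-1})-(w(u)-w(v))^2\le128j\,\Gamma(w(u),w(v))^2.\tag{4.4}$$
By symmetry and homogeneity, assume $u=1\ge|v|$, and put $r=v^j$. The right side is at least $64(1-r)^4$. The left side is at most 4, which settles the case $r\le1/2$. If $r>1/2$, then $v>0$, and the left side is $(1-v)^2$ times the variance of $w'$ under the uniform law on $[v,1]$. Here $1-v\le2(1-r)/j$, and the oscillation of $w'$ is at most $\sqrt{2j}(1-r)$. So the left side is at most $2(1-r)^4/j$, proving (4.4).

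Put $I(h)=\int\Gamma(W(x),W(x+h))^2dx$. We bound it by a doubling argument of Marchaud type [8]. If $b=(a+c)/2$, then
$$\Gamma(a,b)^2+\Gamma(b,c)^2\le\tfrac25\Gamma(a,c)^2.$$
Indeed, after scaling to $a=b-1$ and $c=b+1$, this reads $22b^4-15b^2+3\ge0$, a quadratic in $b^2$ with negative discriminant. Since $\Gamma$ is Lipschitz, Minkowski's inequality gives
$$\sqrt{2I(h)}\le\sqrt{\tfrac25I(2h)}+C\|\Delta_h^2W\|_2.$$
Here and below $C$ is absolute. For $\tau>0$, the integral $J_\tau=\int_\tau^\infty I(h)h^{-3-\nu}dh$ is finite. By Plancherel's theorem, $\int_0^\infty\|\Delta_h^2W\|_2^2h^{-3-\nu}dh\le CQ(W,W)$. Therefore
$$\sqrt{2J_\tau}\le\sqrt{\tfrac25\,2^{2+\nu}J_\tau}+C\sqrt{Q(W,W)}.$$
As $\frac25\,2^{9/4}<2$, we obtain $J_\tau\le CQ(W,W)$. Letting $\tau\to0$ and using (4.3) and (4.4), we find $Q(W,W)-Q(U,V)\le Cj\nu\,Q(W,W)$. This proves (4.2) for small $\nu$.

For $U\in C_c^\infty(\mathbb R^2)$, integrate (4.2) over all lines parallel to a unit vector $e$. This gives the same inequality for the symbol $|\xi\cdot e|^{2+\nu}$, and averaging over $e$ gives it for $|\xi|^{2+\nu}$. Since also $UV\ge W^2$,
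$$\langle U,V\rangle_\nu\ge\tfrac12\|W\|_\nu^2\ge\frac1{2j}\|U^j\|_\nu^2.$$
The general case follows by density, because multiplication is continuous on $H^{1+\nu/2}(\mathbb R^2)$. $\square$

*Proof of Theorem 2.5(b).* Fix $j$ and $\nu$ as in Lemma 4.3, and let
$$K(x,x')=c_\nu\int_{\mathbb R^2}\frac{\cos(\xi\cdot(x-x'))}{1+|\xi|^{2+\nu}}\,d\xi,$$
with $c_\nu$ chosen so that $K(x,x)=1$. This kernel is strictly positive definite and Hölder continuous. On $\mathbb R^2$, its inner product is a constant multiple of $\langle\cdot,\cdot\rangle_\nu$. For $U=Ka$, Lemma 4.3 and the reproducing property give
$$\|U\|_\infty^{2j}\le\|U^j\|_K^2\le2j\sum_xa_xU(x)^{2j-1}\le2j\|a\|_1\max_{\operatorname{supp}a}|U|^{2j-1}.$$
By the weighted arithmetic–geometric mean inequality, $K$ satisfies $MP(\epsilon^{-1/(2j-1)},\epsilon)$ for every $\epsilon>0$.

We next estimate the entropy of $CO(\mathcal X)$. Fix an empirical measure $\mu$ and an integer $m\ge2$. Let $P$ be the orthogonal projection in $\mathcal H_K$ onto $m$ leading eigenvectors of $\int K_x\otimes K_x\,d\mu$. This operator has trace one, so $\|(I-P)K_u\|_{L^2(\mu)}\le m^{-1/2}$ for all $u$.

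By Hölder continuity, there is a set $Z$ of $m^{O(1)}$ points such that every element of $CO(\mathcal X)$ is within $1/m$, in $\mathcal H_K$, of some $f\in CO(Z)$. The parts $Pf$ are covered by $(3m)^m$ balls of radius $1/m$. By Maurey's sampling argument, $(I-P)f$ is within $1/m$ in $L^2(\mu)$ of an average of $m$ elements of $\{0,\pm(I-P)K_u:u\in Z\}$. There are at most $(2|Z|+1)^m$ such averages. Hence
$$\log\mathcal N_2(CO(\mathcal X),3/m)\le C_\nu\,m\log m,$$
and Proposition 4.2 applies with any $q\in(1,2)$.

Take $\epsilon=n^{-1/3}$ and $\beta_n=n^{1/(6j-3)}$. For $t\ge n$, (4.1) gives
$$\mathcal R_n(\hat f^t_{\beta_n})\le C\big(n^{-2/3}+\beta_nn^{-2/(2+q)}\big).$$
Choosing $j$ large and $q$ close to one proves the claim. $\square$

## References

[1] X. Wang, X. Wei, and Z. Pan, "On the convergence rate of kernel-based sequential greedy regression," *Abstract and Applied Analysis*, vol. 2012, Article ID 619138, 2012.

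[2] L. Shi, Y. L. Feng, and D. X. Zhou, "Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 286–302, 2011.

[3] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *Journal of Machine Learning Research*, vol. 20, no. 161, pp. 1–44, 2019.

[4] Y. Wang, X. Guo, and S. B. Lin, "Kernel-based $L_2$-boosting with structure constraints," arXiv:2009.07558, 2020.

[5] G. Song, H. Zhang, and F. J. Hickernell, "Reproducing kernel Banach spaces with the $\ell^1$ norm," *Applied and Computational Harmonic Analysis*, vol. 34, pp. 96–116, 2013.

[6] R. Lin, G. Song, and H. Zhang, "Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm," arXiv:1901.01036, 2019.

[7] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, "Kernel approximation on manifolds I: bounding the Lebesgue constant," *SIAM Journal on Mathematical Analysis*, vol. 42, pp. 1732–1760, 2010.

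[8] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[10] T. Zhang, "Sequential greedy approximation for certain convex optimization problems," *IEEE Transactions on Information Theory*, vol. 49, pp. 682–691, 2003.

[11] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and Its Applications*, vol. 139, pp. 165–170, 1990.

[12] D. Dadush, F. Eisenbrand, R. Pinchasi, T. Rothvoss, and N. Singer, "Excluding a line minor via design matrices and column bounds for the circuit imbalance measure," preprint, 2025.

[13] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *Journal of the ACM*, vol. 53, pp. 307–323, 2006.

[14] H. Hatami, K. Hosseini, and S. Lovett, "Sign rank vs discrepancy," in *Proceedings of the 35th Computational Complexity Conference*, 2020.

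[15] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] Q. Wu, Y. Ying, and D. X. Zhou, "Multi-kernel regularized classifiers," *Journal of Complexity*, vol. 23, pp. 108–134, 2007.

[18] E. M. Bronshtein, "$\varepsilon$-entropy of convex sets and functions," *Siberian Mathematical Journal*, vol. 17, pp. 393–398, 1976.

[19] E. Mammen and S. van de Geer, "Locally adaptive regression splines," *The Annals of Statistics*, vol. 25, pp. 387–413, 1997.

[20] N. Th. Varopoulos, "Hardy–Littlewood theory for semigroups," *Journal of Functional Analysis*, vol. 63, pp. 240–260, 1985.
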